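# Limits of Gain Selection in the Discrete-Time Explicit Reference Governor: Traps Made of Two Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit reference governor (ERG) moves the reference of a pre-stabilized system along an attraction–repulsion field. Its discrete-time version uses a dynamic gain, which has been claimed to give both safety and convergence under convex constraints. This paper shows how far the convergence claim can be recovered. For any pre-stabilized plant whose linear output tracks three or more references, and any design parameters, we construct two smooth convex constraints and a distant inadmissible target that create a trap. No gain sequence obeying the published safety bound leaves the trap, and inside it the published algorithm oscillates forever with an amplitude as large as desired. The same construction, with $m$ references and an infinitely distant target, reproduces any smooth scalar differential equation of order $m-1$ on a compact set, up to a time change. The sharp threshold is the value 4 of a dimensionless curvature number: traps are impossible up to 4, and occur with curvature numbers arbitrarily close to 4. Below 4, a capped gain gives convergence for state constraints with bounded derivative ratios and no acute corners.

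## 1. Introduction

A constrained controller must keep the system safe. It must also bring the system to rest at a sensible point when the requested set-point is inadmissible. Model predictive controllers and classical reference governors [1] select that point by online optimization.

The ERG [2,3] avoids optimization by moving the applied reference along a fixed vector field, at a speed proportional to a safety margin. Momani and Hosseinzadeh [4] studied its Euler discretization and derived a state-dependent bound on the gain that preserves safety. They also state that, under convex constraints, the reference converges to the target or to a unique point where attraction and repulsion cancel [4, Theorems 1 and 3].

Convergence is well understood when the field is a gradient. This is so for affine constraints, the setting of [5], and for the attitude governors of [6,7]. The barrier-based governor of [8] replaces the repulsion by a projection, and reaches targets in the interior of a convex admissible set. The standard repulsion term used in [4], however, normalizes the constraint gradients, so it need not be a gradient. The Lyapunov function in [4] is a sum along the remaining trajectory, and its finiteness is not established. To our knowledge, it has not been determined whether a better gain can close this gap.

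This paper shows that no gain within the bound of [4] can do so.

- Two convex constraints suffice to embed any smooth scalar differential equation, on a compact set and up to a time change, in the field of an infinitely distant target (Theorem 1).
- With three or more tracked references and a sufficiently distant finite target, this defeats every gain allowed in [4] (Theorem 2). The constraints are built for the given plant and design parameters. In particular, the convergence statements of [4] are false.
- The examples are minimal in curvature, in dimension and, for distant targets, in the number of constraints (Theorem 3).
- In dimension three or more, and allowing repeated constraints, every smooth repulsion law whose coefficient depends on the length of the constraint gradient has traps (Theorem 4).
- Below the curvature threshold, with bounded derivative ratios and no acute corners, one extra cap on the gain gives convergence (Theorem 5).

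Several ideas have precedents. Embedding arbitrary dynamics in an attracting hypersurface goes back to Smale [9]. A correction linear in the transverse coordinate is also used in [10] to make a prescribed curve invariant. Our curvature number is a multivariable relative of the ratio $ff''/(f')^2$, which decides nonexpansiveness of scalar subgradient projectors [11, Proposition 8.2]. The proof of Theorem 5 uses standard arguments for cocoercive operators [12].

Section 2 formulates the problem. Section 3 constructs the traps and shows when they cannot occur. Section 4 gives the convergent governor, Section 5 gives examples, and Section 6 concludes.

*Notation.* Norms are Euclidean, $e_j$ is the $j$th basis vector, and $w^+=\max\{w,0\}$. Smooth means $C^\infty$. Constants in $O(\cdot)$ are independent of the small parameter $\sigma$, the point and the step size.

## 2. Problem Statement

Consider the system $\dot x=f(x,v)$ with applied reference $v\in\mathbb R^m$. It is subject to state constraints $c_i(x)\ge0$, $i=1,\dots,n_c$, where the $c_i$ are concave and not all constant.

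**Assumption 1.** The map $f$ is locally Lipschitz. For constant $v$, every solution converges to an equilibrium $\bar x_v$, and $v\mapsto\bar x_v$ is $\mu$-Lipschitz. A continuous function $V(x,v)$ is nonincreasing along these solutions and satisfies
$$m_1\|x-\bar x_v\|^2\le V(x,v)\le m_2\|x-\bar x_v\|^2,\qquad m_1,m_2>0 .$$

Fix design parameters $\xi>\delta>0$ and $\eta_1,\eta_2,dt>0$. Define
$$w_i(v)=\frac{\xi-c_i(\bar x_v)}{\xi-\delta},\qquad \mathcal D=\{v: w_i(v)\le1\ \forall i\}.$$
A reference is *strictly admissible* if $w_i\le0$ there for all $i$.

**Assumption 2.** Each $w_i$ is convex and $C^2$, and there is $v^\circ$ with $w_i(v^\circ)<0$ for all $i$.

The unit normal $n_i=\nabla w_i/\|\nabla w_i\|$ is then defined wherever $w_i\ge0$. For a target $r$, the attraction field of [4] is the locally Lipschitz field
$$\rho(v)=\rho_a(v)-\sum_i w_i^+(v)\,n_i(v),\qquad \rho_a(v)=\frac{r-v}{\max\{\|r-v\|,\eta_1\}}.\tag{1}$$

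Let $\Gamma(v)=\inf\{V(z,v):\min_i c_i(z)\le0\}$, and let $\Delta(x,v)=\Gamma(v)-V(x,v)$ be the safety margin. Let $\vartheta(v)$ be the distance from $\bar x_v$ to $\{z:\min_i c_i(z)\le\delta\}$.

Write $x_k=x(k\,dt)$, and hold $v(t)=v_k$ on $[k\,dt,(k+1)dt)$. The discrete-time ERG is
$$v_{k+1}=v_k+h_k\rho(v_k),\qquad h_k=dt\,\kappa_k\Delta_k,\qquad \Delta_k=\Delta(x_{k+1},v_k).\tag{2}$$
The gain condition of [4] is $\kappa_k\le\bar\kappa_k$, where
$$\bar\kappa_k=\frac{b_k}{\mu\,dt\max\{\|\Delta_k\rho(v_k)\|,\eta_2\}},\qquad b_k=\left(\frac{\sqrt{m_1}\,\vartheta(v_k)-\sqrt{m_2}\,\|x_{k+1}-\bar x_{v_k}\|}{\sqrt{m_1}+\sqrt{m_2}}\right)^{+}.\tag{3}$$
Algorithm 1 of [4] takes $\kappa_k=\bar\kappa_k$. The best admissible approximation of $r$ is identified there with a zero of $\rho$.

**Definition 1.** A *trap* is a nonempty compact set $\mathcal K\subset\operatorname{int}\mathcal D$ that contains no zero of $\rho$ and, for some $\bar h>0$, satisfies $v+h\rho(v)\in\mathcal K$ for all $v\in\mathcal K$ and $h\in[0,\bar h]$.

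**Definition 2.** The *curvature number* is
$$\beta=\sup\left\{\frac{w_i\;n_i^\top\nabla^2w_i\,n_i}{\|\nabla w_i\|^2}(v)\ :\ 1\le i\le n_c,\ v\in\mathcal D,\ w_i(v)>0\right\},$$
with $\sup\emptyset=0$. The constraints have *no acute corners* if $n_i^\top n_j\ge0$ at all points of $\mathcal D$ where $w_i,w_j>0$.

**Problem 1.** Determine for which bounds on $\beta$ the gains $0\le\kappa_k\le\bar\kappa_k$ can be chosen so that (2) converges to a zero of $\rho$, and describe what can happen otherwise.

## 3. Theoretical Analysis

### 3.1. Basic properties

The first lemma is the safety result of [4]. We include its proof because we need a strict inequality.

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $v_0\in\operatorname{int}\mathcal D$, $\Delta(x_0,v_0)>0$ and $0\le\kappa_k\le\bar\kappa_k$. Then $v_k\in\operatorname{int}\mathcal D$ and $\|v_{k+1}-v_k\|\le\vartheta(v_k)/(2\mu)$ for all $k$. Moreover, $\Delta(x(t),v(t))>0$ for all $t\geq 0$, so the constraints hold.*

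*Proof.* We have $\vartheta>0$ exactly on $\operatorname{int}\mathcal D$. On that set, $\Gamma>m_1\vartheta^2$ because $\delta>0$. The margin does not decrease while $v$ is held, so only the updates matter.

By (3), $\mu\|v_{k+1}-v_k\|\le b_k\le\vartheta(v_k)/2$. Hence $\vartheta(v_{k+1})\ge\vartheta(v_k)-b_k>0$. If $b_k=0$, the reference is unchanged. Otherwise,
$$\sqrt{V(x_{k+1},v_{k+1})}\le\sqrt{m_2}\,\big(\|x_{k+1}-\bar x_{v_k}\|+b_k\big)=\sqrt{m_1}\,\big(\vartheta(v_k)-b_k\big)<\sqrt{\Gamma(v_{k+1})}.\qquad\square$$

Next, consider the capped gains
$$\kappa_k=\min\{\bar\kappa_k,\ h_{\max}/(dt\,\Delta_k)\},\qquad h_{\max}\in(0,\infty].\tag{4}$$
The choice $h_{\max}=\infty$ gives the algorithm of [4].

**Lemma 2.** *In the setting of Lemma 1, use the gains (4). If $v_k$ converges to a point of $\operatorname{int}\mathcal D$, then $\sum_k h_k=\infty$.*

*Proof.* Let $v_\infty$ be the limit. Since $V<\Gamma$ and $\Gamma$ is locally bounded, $(x_k)$ has a cluster point. The solution from that point with constant reference $v_\infty$ tends to $\bar x_{v_\infty}$. Continuous dependence on finite time intervals therefore gives a subsequence along which $\|x_{k+1}-\bar x_{v_k}\|\to0$.

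Along it, $b_k$ and $\Delta_k$ are eventually bounded away from zero. So is
$$h_k=\min\Big\{h_{\max},\ \frac{b_k}{\mu\|\rho(v_k)\|},\ \frac{\Delta_kb_k}{\mu\eta_2}\Big\}.\qquad\square$$

The next lemma shows where the number 4 comes from. For $\beta<4$, put
$$L=\frac1{\eta_1}+\frac{\sum_iL_i}{1-\sqrt\beta/2},\qquad L_i=\sup_{v\in\mathcal D,\ w_i(v)>0}\max\Big\{\|\nabla w_i\|,\frac{w_i\|\nabla^2w_i\|}{\|\nabla w_i\|}\Big\}.\tag{5}$$
We say that the *derivative ratios are bounded* if all $L_i$ are finite. This is automatic when $\mathcal D$ is compact.

**Lemma 3.** *Let Assumption 2 hold. If $\beta\le4$, each $P_i=w_i^+n_i$ is monotone on $\mathcal D$. If $\beta<4$ and $L<\infty$, then $\rho$ has at most one zero in $\mathcal D$, and*
$$\|\rho(v')-\rho(v)\|^2\le-L\,(v'-v)^\top\big(\rho(v')-\rho(v)\big)\qquad(v,v'\in\mathcal D).\tag{6}$$

*Proof.* Let $d=v'-v$. At a point of $\mathcal D$ with $w_i>0$, write $s=\|\nabla w_i\|$, $n=n_i$ and $K=(w_i/s)\nabla^2w_i\succeq0$. The Jacobian of $P_i$ is
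$$DP_i=s\,nn^\top+(I-nn^\top)K.\tag{7}$$
Put $A_1=\sqrt s\,|n^\top d|$ and $A_2=(d^\top Kd)^{1/2}$. Since $n^\top Kn\le\beta s$, the Cauchy–Schwarz inequality for $K$ gives
$$d^\top DP_i\,d\ge A_1^2+A_2^2-\sqrt\beta A_1A_2\ge(1-\sqrt\beta/2)(A_1^2+A_2^2).\tag{8}$$
The two terms of (7) have orthogonal ranges, so $\|DP_i\,d\|^2\le L_i(A_1^2+A_2^2)$.

Integrate along $[v,v']$, noting that $P_i$ vanishes on the subinterval where $w_i\le0$. This proves monotonicity for $\beta\le4$. For $\beta<4$, it gives
$$\|P_i(v')-P_i(v)\|^2\le\frac{L_i}{1-\sqrt\beta/2}\,d^\top\big(P_i(v')-P_i(v)\big).$$
Since $\rho_a(v)$ is the projection of $(r-v)/\eta_1$ onto the unit ball,
$$\|\rho_a(v')-\rho_a(v)\|^2\le-\eta_1^{-1}d^\top\big(\rho_a(v')-\rho_a(v)\big).\tag{9}$$
Combining these bounds by the Cauchy–Schwarz inequality yields (6).

Suppose that $\rho(v)=\rho(v')=0$. Then each nonnegative quantity $d^\top(P_i(v')-P_i(v))$ vanishes. By (8) and continuity, $n_i^\top d=0$ at each endpoint where $w_i>0$. Hence $\rho_a^\top d=0$ at both endpoints, that is, $(r-v)^\top d=(r-v')^\top d=0$. Subtracting gives $d=0$. $\square$

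### 3.2. Embedding a differential equation with two constraints

We carry out the construction for a general class of repulsion terms. A *repulsion law* is a continuous function $a:[0,1)\times(0,\infty)\to[0,\infty)$ that vanishes for $w=0$ and is smooth and positive for $w>0$. It defines on $\operatorname{int}\mathcal D$ the field
$$\rho(v)=\rho_a(v)-\sum_{i:\,w_i>0}a(w_i,\|\nabla w_i\|)\,\nabla w_i.\tag{10}$$
The *standard law* (1) is $a(w,s)=w/s$.

Let $\rho^\infty$ denote (10) with $\rho_a$ replaced by $e_m$. It is the locally uniform limit of $\rho$ for $r=Re_m$ as $R\to\infty$.

We place two constraints as mirror images, so that their repulsions cancel the attraction. Their curvature is tuned to remove the restoring force in one direction. A small perturbation then dictates the motion in that direction.

**Definition 3.** Take $w_0\in(0,1)$, $s_0>0$, a unit vector $\nu=(\nu_1,\nu_2)$ with positive entries, and a symmetric $2\times2$ matrix $H\succ0$. Evaluating $a$ and its derivatives at $(w_0,s_0)$, put
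$$a_0=a,\qquad \alpha=\frac{s_0^2\,\partial_wa}{a_0},\qquad \tau=-\frac{s_0\,\partial_sa}{a_0},\qquad J=\alpha\nu\nu^\top+(I-\tau\nu\nu^\top)H.$$
These data form a *balanced configuration* if
$$2a_0s_0\nu_2=1,\quad \tau\ne0,\quad \tau\nu_2^2\ne1,\quad J_{11}=0,\quad J_{22}>0.\tag{11}$$
We then write $\lambda=2a_0J_{22}$.

A smooth autonomous scalar equation of order $m-1$ is written as $\dot q=G(q)$, where $G(q)=(q_2,\dots,q_{m-1},\Phi(q))$.

**Lemma 4.** *Fix $m\ge2$, a law with a balanced configuration, a smooth $\Phi$, and a closed ball $\mathcal B\subset\mathbb R^{m-1}$. For all small $\sigma>0$, there are smooth convex functions $w_\pm$ on $\mathbb R^m$ and linear coordinates $(q,Z)\in\mathbb R^{m-1}\times\mathbb R$ with the following properties.*

*(a) Uniformly on $\mathbb R^m$, $\nabla w_\pm=s_0(\pm\nu_1,0,\dots,0,\nu_2)+O(\sigma)$. On $\mathcal B\times[-1,1]$, $w_\pm=w_0+O(\sigma)$. Assumption 2 holds.*

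*(b) On $\mathcal B\times[-1,1]$, the equation $\dot v=\rho^\infty(v)$ reads*
$$\dot q=\sigma^2\Lambda(q)G(q)+O(\sigma|Z|),\qquad \dot Z=-(\lambda+O(\sigma))Z,\tag{12}$$
*where $\Lambda=2a_0+O(\sigma)$ is a smooth scalar function.*

*(c) If $m=3$, then $q_1$ is the second entry of $v$.*

*Proof.* The proof has three parts.

**Part I: coordinates.** Write $v=(\sigma S,Y,\sigma Z)$ with $Y\in\mathbb R^{m-2}$, and put $X=(S,Y,Z)$ and $\zeta=(S,Z)$. With $T=\operatorname{diag}(-1,1)$, define
$$\nu_+=\nu,\quad \nu_-=T\nu,\quad H_+=H,\quad H_-=THT,\quad N_\pm=I-\tau\nu_\pm\nu_\pm^\top.$$
Let $g_\pm=(1,\pm g)$, where $g=(1-\tau\nu_1^2)/(\tau\nu_1\nu_2)$. The first entry of $N_+g_+$ is zero, and $N_-g_-=-TN_+g_+$. Together with $J_{11}=0$, this gives
$$\sum_\pm N_\pm g_\pm=0,\qquad \sum_\pm\big(\alpha\nu_\pm\nu_\pm^\top+N_\pm H_\pm\big)=J+TJT=\operatorname{diag}(0,2J_{22}).\tag{13}$$

Fix $\gamma>0$ so small that both quadratic forms
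$$Q_\pm(X)=\zeta^\top H_\pm\zeta+\sum_{j=1}^{m-2}\big(jY_j^2-2\gamma Y_j\,g_\pm^\top\zeta\big)$$
are positive definite. Consider the single-input system
$$\dot S=\varphi,\qquad \dot Y_j=\gamma S-jY_j\quad(1\le j\le m-2).\tag{14}$$
Its eigenvalues are distinct, and every left eigenvector has a nonzero $S$-entry. It is therefore controllable.

By the controller canonical form, there are a linear change of variables $(S,Y)\mapsto q$ and a smooth feedback $\varphi(S,Y)$ that turn (14) into $\dot q=G(q)$. Neither depends on $\sigma$. For $m=3$, take $q=(Y,\gamma S-Y)$, which gives (c).

**Part II: local construction.** Set
$$w_\pm=w_0+\sigma s_0\nu_\pm^\top\zeta+\sigma^2\Psi_\pm(X),\qquad \Psi_\pm=\tfrac12Q_\pm+Z\,u_\pm(S,Y),\tag{15}$$
with $u_\pm$ to be determined. The first and last entries of $\nabla_vw_\pm$ form the vector $s_0\nu_\pm+\sigma\nabla_\zeta\Psi_\pm$. The remaining entries are $\sigma^2\nabla_Y\Psi_\pm$.

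With $a_\pm=a(w_\pm,\|\nabla_vw_\pm\|)$, the field $\rho^\infty$ has the following components in the coordinates $X$:
$$F_\zeta=\frac1\sigma\Big[e_2-\sum_\pm a_\pm\big(s_0\nu_\pm+\sigma\nabla_\zeta\Psi_\pm\big)\Big],\qquad F_Y=-\sigma^2\sum_\pm a_\pm\nabla_Y\Psi_\pm.$$
By (11), the bracket vanishes at $\sigma=0$. Hence $F$ extends smoothly to $\sigma=0$ as a function of $\sigma$, $X$, $u_\pm$ and $\nabla u_\pm$, for the last three in bounded sets. Differentiating the bracket and using (13),
$$F_\zeta\big|_{\sigma=0}=-a_0\sum_\pm\big(\alpha\nu_\pm\nu_\pm^\top\zeta+N_\pm\nabla_\zeta\Psi_\pm\big)=-\lambda Ze_2-a_0\sum_\pm N_\pm\begin{pmatrix}Z\,\partial_Su_\pm\\u_\pm\end{pmatrix}.\tag{16}$$

On $Z=0$, the field depends on the values of $u_\pm$ but not on their derivatives. With $\Lambda=a_++a_-$, it satisfies exactly
$$F_{Y_j}=\sigma^2\Lambda\,(\gamma S-jY_j).$$
On $Z=0$ we impose the two further equations
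$$F_S=\sigma^2\Lambda\,\varphi(S,Y),\qquad F_Z=0,\tag{17}$$
in the two scalar unknowns $u_\pm$.

By (16), at $\sigma=0$ these reduce to $u_+N_+e_2+u_-N_-e_2=0$. The vectors
$$N_\pm e_2=(\mp\tau\nu_1\nu_2,\ 1-\tau\nu_2^2)$$
are linearly independent by (11). Fix a closed ball $\mathcal B'$ containing $\mathcal B$ in its interior. The implicit function theorem, local uniqueness and compactness give a solution $u_\pm$ of (17) on $\mathcal B'$ for small $\sigma$. It is jointly smooth in $(S,Y,\sigma)$ and vanishes at $\sigma=0$. Thus $u_\pm=O(\sigma)$ in $C^2(\mathcal B')$.

With this choice, $F$ is smooth in $(X,\sigma)$. In the coordinates $(q,Z)$, it equals $(\sigma^2\Lambda G,0)$ on $Z=0$, and it equals $(0,-\lambda Z)$ at $\sigma=0$. Therefore $\partial_ZF=(0,-\lambda)+O(\sigma)$, and integrating in $Z$ gives (12).

**Part III: convex extension.** Take a smooth cutoff $\chi$ with compact support in $\operatorname{int}\mathcal B'\times\mathbb R$, equal to 1 near $\mathcal B\times[-1,1]$. Choose $t_0$ such that $Q_\pm<t_0^2$ on its support.

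Let $\omega$ be smooth and even, with $\omega(t)=t^2/2$ for $|t|\le t_0$. Require also that $0<\omega''\le1$, that $\omega''(t)\to0$ as $t\to\infty$, and that $\omega'$ is bounded. Put $B_\pm=\omega(\sqrt{Q_\pm})$.

In coordinates where $\sqrt{Q_\pm}$ is the Euclidean norm $t$, the Hessian of $B_\pm$ has eigenvalues $\omega''(t)$ and $\omega'(t)/t$. Consequently,
$$0\prec\nabla^2B_\pm\preceq\tfrac12\nabla^2Q_\pm,\qquad \nabla^2B_\pm\to0\ \text{ as }\|X\|\to\infty,\qquad \sup\|\nabla B_\pm\|<\infty.\tag{18}$$

In (15), replace $\Psi_\pm$ by $B_\pm+\chi Zu_\pm$. Nothing changes near $\mathcal B\times[-1,1]$. The Hessian of the new $\Psi_\pm$ is $\frac12\nabla^2Q_\pm+O(\sigma)$ on the support of $\chi$, and $\nabla^2B_\pm$ elsewhere. So $w_\pm$ is convex for small $\sigma$.

The gradient of $\Psi_\pm$ is bounded uniformly in $\sigma$, which gives the estimates in (a). Finally, $\partial w_\pm/\partial v_m\ge s_0\nu_2/2$ everywhere, so both functions are negative far along $-e_m$. $\square$

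The embedded attractors survive both a finite target and arbitrarily varying step sizes.

**Lemma 5.** *In Lemma 4, let $\mathcal A$ be a compact, invariant, asymptotically stable set of $\dot q=G(q)$, with a neighborhood $\mathcal N\subset\mathcal B$. There is a compact neighborhood $\mathcal K_0\subset\mathcal N$ of $\mathcal A$ with the following property. For all small $\sigma$, and $r=Re_m$ with $R\ge R_0(\sigma)$, the set $\mathcal K=\mathcal K_0\times[-\sigma^2,\sigma^2]$ is mapped into itself by $v\mapsto v+h\rho(v)$ for every $h\in[0,1/(2\lambda)]$. The $q$-component of this map is*
$$q'=q+h\sigma^2\big(2a_0G(q)+O(\sigma)\big).\tag{19}$$
*If $G$ has no zero in $\mathcal N$, then $\mathcal K$ is a trap.*

*Proof.* By Wilson's converse Lyapunov theorem [13], there is a smooth $U\ge0$ near $\mathcal A$ that vanishes exactly on $\mathcal A$ and satisfies $\nabla U^\top G<0$ elsewhere. Take a compact neighborhood $\mathcal N'\subset\mathcal N$ of $\mathcal A$ in its domain, and $0<c<\min_{\partial\mathcal N'}U$. Set $\mathcal K_0=\{q\in\mathcal N':U(q)\le c\}$.

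Choose $R_0$ so that $\rho_a-e_m$, expressed in the coordinates $(q,Z)$, has norm at most $\sigma^3$ on $\mathcal K$. Then (12) gives (19). For small $\sigma$, the coefficient $\lambda+O(\sigma)$ lies in $[\lambda/2,2\lambda]$, so the new value of $Z$ satisfies
$$|Z'|\le(1-h\lambda/2)\sigma^2+h\sigma^3\le\sigma^2.$$

By (19), $q'\in\mathcal N'$ and
$$U(q')=U(q)+h\sigma^2\big(2a_0\nabla U(q)^\top G(q)+O(\sigma)\big).$$
If $U(q)\le c/2$, then $U(q')\le c$ for small $\sigma$. On the compact set where $c/2\le U\le c$, the bracket is negative for small $\sigma$. In both cases, $q'\in\mathcal K_0$.

Lemma 4(a) gives $\mathcal K\subset\operatorname{int}\mathcal D$. If $G$ has no zero in $\mathcal K_0$, then (19) excludes zeros of $\rho$ in $\mathcal K$ for small $\sigma$. $\square$

**Lemma 6.** *Let $m\ge3$ and $A>0$, and fix a law with a balanced configuration. There are functions $w_\pm$ of the first three entries of $v$, given by Lemma 4, a target $r=Re_3\notin\mathcal D$, and a trap $\mathcal K$ with nonempty interior and $\bar h=1/(2\lambda)$, with the following property. If $v_0\in\mathcal K$ and $v_{k+1}=v_k+h_k\rho(v_k)$, with $0\le h_k\le\bar h$ and $\sum_k h_k=\infty$, then*
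$$\limsup_k e_2^\top v_k\ge A,\qquad \liminf_k e_2^\top v_k\le-A.\tag{20}$$

*Proof.* Let $m=3$ first, and take
$$\dot q_1=q_2,\qquad \dot q_2=-q_1+\Big(1-\frac{\|q\|^2}{4A^2}\Big)q_2.$$
LaSalle's principle, applied to $(\|q\|^2-4A^2)^2$, shows that the circle $\|q\|=2A$ is asymptotically stable. On the annulus $\mathcal N=\{3A/2\le\|q\|\le5A/2\}$, the angular velocity is within $9/32$ of $-1$. Lemma 5 thus provides a trap, and $r\notin\mathcal D$ for large $R$ by Lemma 4(a).

By (19), step $k$ decreases the polar angle by an amount between $a_0\sigma^2h_k$ and $3a_0\sigma^2h_k$. For small $\sigma$, this amount is at most $1/2$. The angle tends to $-\infty$, so it is infinitely often within $1/2$ of each of $0$ and $\pi$ modulo $2\pi$. Since $\frac32\cos\frac12>1$, Lemma 4(c) gives (20).

For $m>3$, use $\mathcal K\times[-1,1]^{m-3}$. For large $R$, each step multiplies the added entries by $1-h/\|r-v\|\in[0,1]$. The first three entries of $\rho_a$ still tend uniformly to $e_3$, which is all that Lemma 5 used. $\square$

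### 3.3. No admissible gain leaves the trap

We now specialize to the standard law. The parameter $\ell$ below is approximately the width of the layer in which the repulsion acts.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\ell>0$. The standard law has a balanced configuration with $s_0=1/\ell$, $\nu=(3/5,4/5)$ and $\lambda\le4/\ell$. For small $\sigma$, the resulting constraints in Lemma 4 have no acute corners and satisfy $\beta\le4+\varepsilon$.*

*Consequently, for $m\ge2$, every smooth autonomous scalar equation of order $m-1$ is reproduced on any closed ball by the field $\rho^\infty$ of two such constraints. The reproduction is exact up to a linear embedding and a positive time change, and the embedded ball is transversally attracting.*

*Proof.* Take $w_0=5/8$. Then $a_0=w_0\ell$, $\tau=1$, $\alpha=1/(w_0\ell^2)$ and $2a_0s_0\nu_2=1$. Let $y=(3/5,41/20)$, so that $\nu^\top y=2$. Set
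$$H=\alpha\,(yy^\top+\varepsilon e_2e_2^\top)\succ0.$$
Then
$$J/\alpha=\nu\nu^\top+yy^\top-2\nu y^\top+\varepsilon(I-\nu\nu^\top)e_2e_2^\top.$$
Hence $J_{11}/\alpha=(y_1-\nu_1)^2=0$, and $J_{22}/\alpha=25/16+9\varepsilon/25$ lies in $(0,2)$. This proves (11) and $\lambda\le4/\ell$. By Lemma 4(a), $n_+^\top n_-=7/25+O(\sigma)>0$ everywhere.

It remains to bound $\beta$ globally. We have $\nabla_v^2w_\pm=E\,\nabla_X^2\Psi_\pm\,E$ with $E=\operatorname{diag}(1,\sigma I,1)$. Wherever $0<w_\pm\le1$, the ratio in Definition 2 therefore equals
$$w_\pm\,\ell^2\,\nu_\pm^\top\nabla_\zeta^2B_\pm\,\nu_\pm+O(\sigma).$$
By (18), this is at most $1+O(\sigma)$ outside a compact set of values of $X$ that does not depend on $\sigma$. On that compact set, $w_\pm=w_0+O(\sigma)$, and (18) bounds the ratio by
$$w_0\ell^2\,\nu^\top H\nu+O(\sigma)=4+\tfrac{16}{25}\varepsilon+O(\sigma).$$
Thus $\beta\le4+\varepsilon$ for small $\sigma$. The remaining assertions are contained in (12). $\square$

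The following theorem is the main negative result.

**Theorem 2.** *Let $m\ge3$. Let the plant satisfy Assumption 1 and have an output matrix $C$ with $C\bar x_v=v$. Fix any design parameters, and any $\varepsilon\in(0,1]$, $A>0$ and $\kappa_{\max}\ge0$.*

*There are two smooth concave functions $c_\pm$, a target $r\notin\mathcal D$, and a trap $\mathcal K$ with nonempty interior. The constraints satisfy Assumption 2, have no acute corners, and have $\beta\le4+\varepsilon$. Every run of (2) with $v_0\in\mathcal K$ and*
$$0\le\kappa_k\le\max\{\bar\kappa_k,\kappa_{\max}\},\qquad \kappa_k\Delta_k\ge0\qquad\text{for all }k\tag{21}$$
*has the following properties.*

1. *It stays in $\mathcal K$. It thus keeps a positive distance from the zeros of $\rho$ and from the point of $\mathcal D$ nearest to $r$.*
2. *Either $\sum_k h_k<\infty$, or the oscillation (20) occurs.*

*If $\Delta(x_0,v_0)>0$, all gains $0\le\kappa_k\le\bar\kappa_k$ satisfy (21). In that case, (20) occurs for every rule (4), including the algorithm of [4].*

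*Proof.* Put $C_0=2\mu\xi/(\xi-\delta)$. First choose $\ell>0$ so small that
$$m_2C_0^2\ell^2\max\Big\{dt\,\kappa_{\max},\ \frac{C_0\ell}{\mu\eta_2}\Big\}\le\frac\ell8.\tag{22}$$
Then apply Lemma 6 to the configuration of Theorem 1, so that $\bar h\ge\ell/8$. Define
$$c_\pm(x)=\xi-(\xi-\delta)\,w_\pm(Cx).$$
These functions are smooth and concave, and their weights are $w_\pm$.

For small $\sigma$, we have $\partial w_\pm/\partial v_3\ge1/(2\ell)$ everywhere, and $w_\pm>0$ on $\mathcal K$. Given $v\in\mathcal K$, the reference $v'=v+(C_0\ell/\mu)e_3$ thus has $w_\pm(v')\ge\xi/(\xi-\delta)$. Equivalently, $c_\pm(\bar x_{v'})\le0$. Since $\|\bar x_{v'}-\bar x_v\|\le C_0\ell$,
$$\vartheta(v)\le C_0\ell,\qquad \Gamma(v)\le m_2C_0^2\ell^2.\tag{23}$$

If $v_k\in\mathcal K$, then $dt\,\bar\kappa_k\le C_0\ell/(\mu\eta_2)$ by (3). Hence (21)–(23) give $0\le h_k\le\ell/8$, and so $v_{k+1}\in\mathcal K$. The point of $\mathcal D$ nearest to $r$ lies on $\partial\mathcal D$, so property 1 follows. Property 2 follows from Lemma 6.

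If $\Delta(x_0,v_0)>0$ and $0\le\kappa_k\le\bar\kappa_k$, then Lemma 1 gives $\Delta_k>0$. Under (4), a finite sum $\sum_k h_k$ would make $v_k$ converge in $\mathcal K\subset\operatorname{int}\mathcal D$, contradicting Lemma 2. $\square$

**Remark 1.** The gains in (21) form an arbitrary sequence, which may be computed with full knowledge of the model. The bound $\kappa_{\max}$ is fixed before the constraints are built. Gains exceeding (21) are not covered.

### 3.4. Sharpness of the construction

**Theorem 3.** *Under Assumption 2, the standard field (1) has no trap in any of the following cases:*

- *(I) $\beta\le4$;*
- *(II) $m\le2$;*
- *(III) $r$ is strictly admissible;*
- *(IV) $n_c=1$ and $\operatorname{dist}(r,\mathcal D)\ge\eta_1$.*

*Proof.* Suppose that $\mathcal K$ is a trap. Since Euler polygons converge, $\mathcal K$ is forward invariant for $\dot v=\rho(v)$.

*Case I.* By Lemma 3 and (9), $-\rho$ is monotone on $\mathcal D$. For a solution in $\mathcal K$ and any $t'>0$, the distance $\|v(t+t')-v(t)\|$ is therefore nonincreasing in $t$. It is constant along a solution $\tilde v$ starting at an $\omega$-limit point.

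The derivative of its square is a sum of nonpositive terms, one for $\rho_a$ and one for each $P_i$. Each must vanish, so (9) gives $\rho_a(\tilde v(t'))=\rho_a(\tilde v(0))$ for all $t'$. The level sets of $\rho_a$ are points or rays. Thus $\tilde v$ is a bounded solution on a line, and it converges to a zero of $\rho$ in $\mathcal K$. This is a contradiction.

*Case II.* For $m=1$, every bounded solution converges to a zero. For $m=2$, the Poincaré–Bendixson theorem gives a periodic orbit in $\mathcal K$. However, (7) has nonnegative trace, and $\operatorname{div}\rho_a<0$ almost everywhere. The divergence theorem for Lipschitz fields, applied inside the orbit, gives a contradiction.

*Cases III and IV.* We show that $(r-v)^\top\rho(v)>0$ on $\mathcal K$. This is impossible at a point of $\mathcal K$ nearest to $r$.

In Case III, $r$ is a zero of $\rho$, so $v\ne r$. Convexity gives $n_i^\top(r-v)\le0$ wherever $w_i>0$, and the claim follows. In Case IV, $\|\rho_a\|=1$ and $\|P_1\|\le1$. Hence $\rho_a^\top\rho=1-\rho_a^\top P_1\ge0$, with equality only if $\rho=0$. $\square$

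One might try to remove the traps by reshaping the repulsion. The next theorem identifies the laws for which this succeeds.

**Theorem 4.** *Let $m\ge3$. A repulsion law $a(w,s)$ is free of traps, for all targets and all finite lists of constraints satisfying Assumption 2, if and only if it does not depend on $s$. Repeated constraints are allowed.*

*Proof.* If $a=a(w)$, then (10) equals $-\nabla W$, where
$$W(v)=\int_0^{\|v-r\|}\min\{t/\eta_1,1\}\,\mathrm dt+\sum_i\int_0^{w_i^+(v)}a(t)\,\mathrm dt .$$
At a minimizer of $W$ over a trap, a small step would decrease $W$ while staying in the trap. So there is no trap.

Otherwise, choose $(w_0,s_0)$ with $\tau\ne0$. Listing each of two constraints $M$ times replaces $a$ by $Ma$, and leaves $\alpha$ and $\tau$ unchanged. Choose $M$ so large that $\nu_2=1/(2Ms_0\,a(w_0,s_0))$ satisfies $\nu_2<1$ and $\tau\nu_2^2<1$. Put $\nu_1=(1-\nu_2^2)^{1/2}$. We have
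$$J_{11}=\alpha\nu_1^2+(1-\tau\nu_1^2)H_{11}-\tau\nu_1\nu_2H_{12},$$
$$J_{22}=\alpha\nu_2^2+(1-\tau\nu_2^2)H_{22}-\tau\nu_1\nu_2H_{12}.$$
Set $H_{11}=1$ and solve $J_{11}=0$ for $H_{12}$. For large $H_{22}$, both $H\succ0$ and $J_{22}>0$ hold. The law $Ma$ thus has a balanced configuration, and Lemma 6 gives a trap. $\square$

**Remark 2.** The normalization in (1) gives each repulsion term unit length on its tightened boundary, so that it can exactly offset the attraction. Any law with this property satisfies $s\,a(w,s)\to1$ as $w\to1$, for every $s$. It therefore depends on $s$, and has traps when $m\ge3$.

## 4. Discrete-Time ERG Below the Threshold

For $\beta<4$, we use (4) with $h_{\max}=1/L$.

**Algorithm 1 (one sampling instant).**

1. Evaluate $\rho(v_k)$ and $\Delta_k$.
2. Compute $\bar\kappa_k$ from (3), as in [4].
3. Set $\kappa_k\leftarrow\min\{\bar\kappa_k,\ 1/(L\,dt\,\Delta_k)\}$, with $L$ from (5).
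4. Return $v_{k+1}\leftarrow v_k+dt\,\kappa_k\Delta_k\,\rho(v_k)$.

**Theorem 5.** *Let Assumptions 1 and 2 hold, with $\beta<4$ and $L<\infty$. Let $v_0\in\operatorname{int}\mathcal D$ and $\Delta(x_0,v_0)>0$. Under Algorithm 1:*

- *the constraints hold at all times;*
- *$v_k$ converges, either to the unique zero $r^*$ of $\rho$ in $\mathcal D$ or to a point of $\partial\mathcal D$;*
- *if there are no acute corners, then $r^*$ exists and $v_k\to r^*$.*

*If $r$ is strictly admissible, then $r^*=r$. Otherwise, $\delta\le c_i(\bar x_{r^*})<\xi$ for some $i$.*

*Proof.* Safety follows from Lemma 1. Write $\rho_k=\rho(v_k)$. Since $h_k\le1/L$, inequality (6) gives, whenever $h_k>0$,
$$\|\rho_{k+1}\|^2\le\|\rho_k\|^2-\frac{\|\rho_{k+1}-\rho_k\|^2}{Lh_k}.\tag{24}$$
Thus $\|\rho_k\|$ decreases to a limit $c\ge0$.

*Case I: $\sum_k h_k=\infty$.* By convexity, $n_i^\top(v-v^\circ)\ge0$ wherever $w_i>0$. For $\|v_k-r\|\ge\eta_1$, it follows that
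$$\|v_{k+1}-v^\circ\|^2\le\|v_k-v^\circ\|^2+h_k\big(2\|r-v^\circ\|-2\|v_k-r\|+\|\rho_0\|^2/L\big).$$
The distance to $v^\circ$ cannot increase outside a fixed ball, and the steps are bounded. Hence the sequence has diameter at most some $d_0>0$.

Suppose that $c>0$. Given $k$, choose $k'$ so that $t^*=\sum_{j=k}^{k'-1}h_j$ lies in $[3d_0/c,\ 3d_0/c+1/L]$. For $k\le j\le k'$, inequality (24) and the Cauchy–Schwarz inequality give
$$\|\rho_j-\rho_k\|^2\le t^*L\,(\|\rho_k\|^2-c^2).$$
For large $k$, this is at most $c^2/4$. Then $\|v_{k'}-v_k\|\ge t^*c/2>d_0$, a contradiction.

So $c=0$, and every cluster point of $(v_k)$ is a zero of $\rho$ in $\mathcal D$. That zero is unique by Lemma 3, so $v_k\to r^*$.

*Case II: $\sum_k h_k<\infty$.* Then $v_k$ converges. By Lemma 2, its limit satisfies $w_i=1$ for some $i$. We show that this is impossible without acute corners.

Put $\epsilon_k=1-w_i(v_k)>0$. For large $k$, the absence of acute corners gives $n_i(v_k)^\top\rho_k\le\epsilon_k$. By convexity, $w_i\ge1$ at $v_k+\epsilon_kn_i(v_k)/\|\nabla w_i(v_k)\|$. Hence $\vartheta(v_k)\le\mu\epsilon_k/\|\nabla w_i(v_k)\|$.

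Lemma 1 now gives $\|v_{k+1}-v_k\|\le C_1\epsilon_k$ for a constant $C_1$. Also, $\|v_{k+1}-v_k\|\le h_k\|\rho_0\|$. Use the product of these two bounds for the remainder in Taylor's formula for $w_i$. This yields
$$\epsilon_{k+1}\ge(1-C_2h_k)\,\epsilon_k$$
for large $k$ and a constant $C_2$. Since $\sum_k h_k<\infty$, the sequence $\epsilon_k$ stays away from zero. This is a contradiction.

Finally, a strictly admissible $r$ is a zero of $\rho$, so it equals $r^*$. Conversely, if $w_i(r^*)\le0$ for all $i$, then $\rho_a(r^*)=0$, and $r=r^*$ is strictly admissible. This proves the last assertion. $\square$

Theorems 2 and 5 answer Problem 1. Without acute corners and with bounded derivative ratios, a gain within (3) achieves convergence whenever $\beta<4$. For $m\ge3$, the constant 4 cannot be increased for any such gain rule. Indeed, the constraints of Theorem 2 have no acute corners, and their derivative ratios are bounded by Lemma 4(a) and (18). At $\beta=4$, we prove only that traps do not exist.

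## 5. Analytical Examples

### 5.1. A point mass in three dimensions

Consider $\ddot p=-(p-v)-\dot p$ with $p\in\mathbb R^3$, and take $V=\|p-v\|^2+\|\dot p\|^2$. Then $m_1=m_2=\mu=1$. Use the parameters of the drone experiment in [4], namely $\xi=0.045$, $\delta=0.04$ and $\eta_1=\eta_2=0.01$.

Here $C_0=18$, and (22) holds with $\kappa_{\max}=0$ and $\ell=4\times10^{-4}$. For any $A$, Theorem 2 gives two convex position constraints and a target for which the algorithm of [4], started at rest in the trap, satisfies (20). By Lemma 1 and (23), $\|p-v\|\le0.0072$ throughout. The mass itself therefore follows the oscillation, without ever violating a constraint.

### 5.2. Constraints below the threshold

Affine weights have $\beta=0$. Next, let $w=\frac12(v-o)^\top Q(v-o)-c$ with $c>0$ and $Q\succ0$. Let $\varkappa$ be the axis ratio of this ellipsoid. With $p=\nabla w$, the Kantorovich inequality gives
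$$\frac{w\,p^\top Qp}{\|p\|^4}\le\frac{(p^\top Q^{-1}p)(p^\top Qp)}{2\|p\|^4}\le\frac{(\varkappa+1/\varkappa)^2}{8}.$$
Thus $\beta<4$ for any family of half-spaces and such ellipsoids with $\varkappa<2\sqrt2+\sqrt7\approx5.47$.

More generally, suppose that each $v\mapsto c_i(\bar x_v)$ has gradient norm at least $G_0$ and Hessian norm at most $H_0$ in its repulsion layer. Then $\beta\le(\xi-\delta)H_0/G_0^2$. A designer who knows the constraints can therefore exclude traps by choosing $\xi-\delta\le4G_0^2/H_0$.

## 6. Conclusion

The dynamic gain of the discrete-time ERG secures safety, but it cannot secure convergence under convexity alone. With three references and a distant target, two smooth convex constraints can confine the reference away from every rest point under all gains allowed by the safety bound. The threshold for such traps is the curvature number 4. Within the class (10), only potential laws avoid them for all convex constraints. Below the threshold, a capped gain converges when the derivative ratios are bounded and there are no acute corners. The constraints constructed here are not quadratic, and whether two quadratic constraints satisfying Assumption 2 can form a trap is left open.
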